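# Multi-agent imitation learning in linear Markov games: a short proof with sharper rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Viano et al. (2026), which states that LSVI-UCB-ZERO-BC learns an approximate Nash equilibrium of a linear Markov game from expert queries. The proof rests on one observation: the optimistic value computed during exploration already bounds how much the cloned policy can be exploited. No regret theorem or coverage bound is needed, and the number of episodes drops from $\widetilde O(H^6d^4B^4/\varepsilon^2)$ to $\widetilde O(H^4d(d+B)^2/\varepsilon^2)$. Two of our lemmas also give their non-interactive theorem. Finally, we show that the softmax parameter chosen in the original analysis is too small under the stated realizability assumption. We prove both theorems under that assumption with a large parameter, and also with the original parameter under the approximation bounds that the original proof uses.

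## 1 Introduction

Multi-agent imitation learning (MAIL) asks for a policy profile that is hard to exploit, given only the actions of equilibrium experts. This is harder than matching the experts' value (Tang et al., 2024). In tabular games, learning from a fixed dataset costs a concentrability coefficient, and expert queries remove this cost (Freihaut et al., 2025a,b). Viano et al. (2026) carried both guarantees over to linear Markov games. Their interactive algorithm explores with zero reward and then runs behavior cloning (BC).

Their proof first shows, through an imported regret theorem, that the exploration data cover every deviation of the opponent. It then bounds the cloning error under the exploration policies, and multiplies the two bounds in a change of measure. One may ask whether coverage has to be proved at all. It does not. The exploration bonus has a coefficient of order $dH$, which pays for the regression error, while the cloning error needs only a coefficient of order $\sqrt d\,H$. The same bonus therefore pays for both. Appendix A discusses earlier work and the origin of each tool.

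Our contributions are the following. **(1)** We prove the interactive theorem, for the same algorithm, by a backward induction that compares the loss from cloning with the exploration value. This saves at least a factor $H^2dB^2$, up to logarithms. **(2)** We obtain the non-interactive theorem from two of the same lemmas, saving a factor $H$. **(3)** We identify a gap in the original treatment of realizability (Example 2.3) and close it.

## 2 Preliminaries

**Finite-horizon zero-sum Markov games.** The game has a countable state space $\mathcal X$, horizon $H$, initial distribution $\nu_1$ and transition kernel $P$. Each of the two players has at most $A_{\max}$ actions. Player 1 receives a reward $r\in[-1,1]$ and player 2 receives $-r$. Policies are Markov and may depend on the stage. We write $J(\pi^1,\pi^2)$ for the expected total reward of player 1.

**Nash equilibria.** The Nash gap of $\pi=(\pi^1,\pi^2)$ is
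$$\mathrm{NG}(\pi)=\max\Big\{\max_{\pi'}J(\pi',\pi^2)-J(\pi),\ \ J(\pi)-\min_{\pi'}J(\pi^1,\pi')\Big\}.$$
A profile with gap at most $\varepsilon$ is an $\varepsilon$-approximate Nash equilibrium. The expert profile $\pi_E$ has gap zero.

### 2.1 Linear Markov games

The two players are treated symmetrically, so we fix the imitated player $n$ and usually drop this index. Its actions are written $b$ and its features $\psi(x,b)\in\mathbb R^d$. Its opponent has actions $a$ and features $\varphi(x,a)\in\mathbb R^d$. Against the expert, the opponent faces the kernel
$$P_h(x'|x,a)=\sum_b\pi_{E,h}(b|x)P(x'|x,a,b),\qquad P_hf(x,a):=\sum_{x'}P_h(x'|x,a)f(x').$$

**Assumption 2.1 (Linearity).** The features are known and have norm at most 1. There is $B\ge1$ such that, for both players and all stages, $P_h(x'|x,a)=\varphi(x,a)^\top M_h(x')$, where $\|\sum_xM_h(x)f(x)\|\le B\|f\|_\infty$ for all bounded $f$.

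This is the transition part of Assumption 2.1 of Viano et al., with the norm of $M$ understood as in their proofs. Rewards need not be linear. In particular,
$$P_hf=\varphi^\top u\quad\text{for some }u\text{ with }\|u\|\le B\|f\|_\infty.\tag{1}$$

### 2.2 Imitation learning in Markov games

For each stage $h$, the learner has $K$ pairs $(x_h^k,b_h^k)$ with $b_h^k\sim\pi_{E,h}(\cdot|x_h^k)$. In the **non-interactive** setting, they come from independent episodes of $\pi_E$. In the **interactive** setting, the learner controls the opponent while collecting them.

Let $p_\theta(b|x)\propto\exp(\theta^\top\psi(x,b))$. Given parameters $\eta$ and $B_\theta>0$, BC returns the policy $\pi_{\mathrm{out},h}$ that maximizes $\sum_k\log p_\theta(b_h^k|x_h^k)$ over the class $\{p_\theta:\|\theta\|\le\eta B_\theta\}$. Its error is
$$e_h(x)=\mathrm{TV}\big(\pi_{\mathrm{out},h}(\cdot|x),\pi_{E,h}(\cdot|x)\big)\in[0,1],\qquad e_{H+1}=0,$$
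where TV is half the $\ell_1$ distance.

**Assumption 2.2 (Realizability).** One of the following holds for both players and all stages.

- **(R1)** $\eta=(\log K)/H$, and the class contains a policy $\bar p$ with $\mathrm{TV}(\bar p,\pi_{E,h})\le1/K$ and $\pi_{E,h}\le A_{\max}K\,\bar p$ at every state.
- **(R2)** $\pi_{E,h}$ is a pointwise limit of policies $p_\theta$, $\theta\in\mathbb R^d$, and $\eta$ is large enough that the log-likelihood of $\pi_{\mathrm{out},h}$ is within 1 of its supremum over $\mathbb R^d$.

Theorem 4.1 of Viano et al. assumes only the limit property (their Assumption 3.1), and its statement leaves $\eta$ unspecified. Case (R2) is this statement with $\eta$ large. The data do not depend on $\eta$, so the likelihood condition can always be met by increasing $\eta$. For $\eta$ fixed in advance, it holds with probability tending to one as $\eta\to\infty$. Our proofs leave $\delta/4$ of the failure probability unused, so they also cover every sufficiently large fixed $\eta$. Our bounds do not depend on its size.

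The original proofs, and the statement of their Theorem 3.3, set $\eta=(\log K)/H$. Those proofs then use the two bounds in (R1). These bounds do not follow from the limit property, and without them this choice of $\eta$ fails.

**Example 2.3.** Take $H=1$, one state, actions $\{0,1\}$, features $(1/2,\,a/4)$ for both players, and $r=-a^1a^2/4$. Transitions and rewards are linear against every policy, with $B=2$ and $B_\theta=1$. Let the first expert play 0 and the second play uniformly. This is a Nash equilibrium with the limit property.

Let $p$ and $q$ be the probabilities of action 1 in any profile from the class with $\eta=\log K$. Then $p\ge1/(1+K^{1/4})$. The players gain $pq/4$ and $p(1-q)/4$ by deviating, so
$$\mathrm{NG}\ge p/8\ge K^{-1/4}/16 .$$
Hence $K=\widetilde O(\varepsilon^{-2})$ cannot suffice in either setting. The coefficient of Definition 3.1 below is at most $\sqrt2$ here, because each best response is an action that the expert plays with probability at least $1/2$.

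**Logarithmic factors.** For $\delta\in(0,1)$ and a large absolute constant $c_1$, set
$$\ell=\log(3A_{\max}K),\qquad\iota=\log\frac{3dHKA_{\max}B(1+B_\theta)}{\delta},\qquad L=c_1d\,\ell\,\iota .$$
The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms. Both sample complexities below are linear in $\iota$.

## 3 Main result for the non-interactive setting

**Definition 3.1 (Feature concentrability; Viano et al., 2026).** Let $\Lambda_{E,h}=\mathbb E_{\pi_E}[\varphi(x_h,a_h)\varphi(x_h,a_h)^\top]+I/K$. Then
$$\mathcal C_{\varphi,\max}=\sup\ \big\|\mathbb E_{\pi_\star,\pi_E^n}[\varphi(x_h,a_h)]\big\|_{\Lambda_{E,h}^{-1}},$$
where the supremum is over players $n$, stages $h$, and best responses $\pi_\star$ to policies in the class of player $n$.

**Theorem 3.2 (Non-interactive case).** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,
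$$\mathrm{NG}(\pi_{\mathrm{out}})\le4H^2\,\mathcal C_{\varphi,\max}\sqrt{(L+B^2)/K}.$$
Thus $\widetilde O\big(H^4\mathcal C_{\varphi,\max}^2(d+B^2)/\varepsilon^2\big)$ trajectories give an $\varepsilon$-approximate Nash equilibrium.

The original bound is $\widetilde O(H^5\mathcal C_{\varphi,\max}^2dB^2/\varepsilon^2)$. The proof, in Appendix B, uses two lemmas that also serve in the interactive case. The first is deterministic. Let $\pi_\star$ be a best response to $\pi^n_{\mathrm{out}}$. Let $\widehat U_h$ and $U_h$ be its value functions against $\pi^n_{\mathrm{out}}$ and $\pi_E^n$, and put
$$D_h=D_h^n=\tfrac12|\widehat U_h-U_h|\in[0,H],\qquad D_{H+1}=0 .$$

**Lemma 3.3 (Error recursion).** We have $\mathrm{NG}(\pi_{\mathrm{out}})\le2\langle\nu_1,D_1^1+D_1^2\rangle$, and
$$D_h(x)\le He_h(x)+\sum_a\pi_{\star,h}(a|x)\,P_hD_{h+1}(x,a).\tag{2}$$

**Lemma 3.4 (Cloning).** Fix $h$, and let $(x_h^k,b_h^k)$ be adapted to a filtration $(\mathcal F_k)$. Suppose that, given $\mathcal F_{k-1}$, we have $x_h^k\sim\mu_k$ and $b_h^k\sim\pi_{E,h}(\cdot|x_h^k)$. Suppose also that the $\mu_k$ either all equal one fixed distribution or all have the form $P_{h-1}(\cdot|x,a)$. Under Assumptions 2.1 and 2.2, with probability at least $1-\delta/(8H)$,
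$$\sum_{k=1}^K\langle\mu_k,e_h^2\rangle\le L .$$

## 4 Interactive linear MAIL

### 4.1 The algorithm: LSVI-UCB-ZERO-BC

We recall the algorithm of Viano et al., with the standard indexing of least-squares value iteration. Our $\beta$ is their $\beta+1$, and $\varphi_h^t=\varphi(x_h^t,a_h^t)$.

**Algorithm 1.** For each player $n$, run the following two phases.

*Exploration phase.* In episode $k=1,\dots,K$, set $V_{H+1}^k=0$ and compute, for $h=H,\dots,1$,
$$\Lambda_h^k=I+\sum_{t<k}\varphi_h^t(\varphi_h^t)^\top,\qquad w_h^k=(\Lambda_h^k)^{-1}\sum_{t<k}\varphi_h^t\,V_{h+1}^k(x_{h+1}^t),$$
$$\Gamma_h^k=\beta\|\varphi\|_{(\Lambda_h^k)^{-1}},\qquad Q_h^k=\min\{H,\ \varphi^\top w_h^k+\Gamma_h^k\},\qquad V_h^k(x)=\max_aQ_h^k(x,a).$$
Then play $a_h^k\in\arg\max_aQ_h^k(x_h^k,a)$ against $\pi_E^n$ for one episode, recording the expert's actions $b_h^k$.

*Imitation phase.* Run BC on the pairs $(x_h^k,b_h^k)$ to obtain $\pi^n_{\mathrm{out}}$.

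**Theorem 4.1 (Main result: interactive case).** Let Assumptions 2.1 and 2.2 hold, and let $\beta\ge\beta_0:=cH(d\sqrt{\ell\iota}+B)$ for a large absolute constant $c$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\mathrm{NG}(\pi_{\mathrm{out}})\le12\,\beta H\sqrt{d\ell/K}.$$
For $\beta=\beta_0$, it is therefore an $\varepsilon$-approximate Nash equilibrium after
$$K=\widetilde O\big(H^4d(d+B)^2/\varepsilon^2\big)$$
episodes, that is, $KH$ expert queries per player.

Viano et al. print the bonus coefficient as $\widetilde O(dH\log(1/\delta))$, without $B$. Our $\beta_0$ has this order when $B=O(d)$, which includes the usual normalization $B\le\sqrt d$. For general $B$ we read their coefficient as $\widetilde O(dHB)$, in line with the factor $B$ in the regret bound they invoke. The theorem covers that choice too, and gives $K=\widetilde O(H^4d^3B^2/\varepsilon^2)$. We claim nothing for $\beta<\beta_0$.

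> **Take away.** The exploration value $V_1^k$ is computed without rewards or expert labels. It nevertheless bounds what a best response gains from all cloning errors after the first stage.

### 4.2 Analysis sketch

Since $\mathrm{NG}\le2H$, the theorem is trivial for $\beta>K$. We therefore assume $\beta_0\le\beta\le K$. Each of the next two lemmas, proved in Appendix C, uses half of the bonus. Inequalities between functions are pointwise.

**Lemma 4.2 (Cloning error).** With probability at least $1-\delta/8$, we have $H\langle\nu_1,e_1\rangle\le\beta/(2\sqrt K)$ and, for all $h,k$,
$$H\,P_he_{h+1}\le\tfrac12\Gamma_h^k .$$

**Lemma 4.3 (Regression error).** With probability at least $1-\delta/8$, for all $h,k$, we have $0\le V_h^k\le H$ and
$$|\varphi^\top w_h^k-P_hV_{h+1}^k|\le\tfrac12\Gamma_h^k .$$

Adding the two halves gives the central step.

**Lemma 4.4 (The exploration value bounds the loss).** On these two events, $D_h\le He_h+V_h^k$ for all $h,k$.

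*Proof.* Both sides vanish at stage $H+1$. If the claim holds at stage $h+1$, then
$$P_hD_{h+1}\le H\,P_he_{h+1}+P_hV_{h+1}^k\le\varphi^\top w_h^k+\Gamma_h^k .$$
Also $P_hD_{h+1}\le H$. Hence $P_hD_{h+1}(x,a)\le Q_h^k(x,a)\le V_h^k(x)$, and (2) gives the claim at stage $h$. ∎

The theorem follows by averaging over $k$, because $V_1^k$ telescopes into the bonuses collected in episode $k$. The table compares the two proofs.

| Step | Viano et al. (2026) | This proof |
|---|---|---|
| Exploration | A coverage bound, derived by adapting a regret theorem for changing rewards (Viano et al., 2024) | Lemma 4.3 and a telescoping sum, both proved here |
| Transfer of the cloning error | A change of measure, with a second cover and a martingale bound to pass from visited pairs to occupancy measures | Cauchy–Schwarz, since Lemma 3.4 applies directly at the visited pairs |
| Likelihood | A tangent sequence, Freedman's inequality and three imported lemmas | Markov's inequality |

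Apart from elementary facts, we use Hoeffding's lemma and the Azuma–Hoeffding inequality. One geometric fact about halfspaces is also cited in Appendix D. Its only role is to remove a factor $\log\eta$ in case (R2).

## 5 Conclusion

The guarantee for LSVI-UCB-ZERO-BC follows from one induction, once the cloning error is charged to the exploration bonus. This shortens the proof and improves the dependence on $H$, $d$ and $B$. We have not treated the $N$-player and discounted extensions in the appendices of Viano et al., and we do not know whether $H^4d^3$ is the right order for this algorithm.

## Contents of the appendix

- Appendix A discusses related work.
- Appendix B proves the results of Section 3.
- Appendix C proves the results of Section 4.
- Appendix D contains two technical lemmas.

## A Related works

**Theoretical multi-agent imitation learning.** Tang et al. (2024) and Bergerault et al. (2026) give hardness results for the Nash gap. Freihaut et al. (2025b) introduced the combination of reward-free exploration with BC. The closest work is Viano et al. (2026), from which we take the setting, the algorithm and the two theorems. The reduction in Lemma 3.3 and the use of Cauchy–Schwarz on the features of the previous stage also follow that paper. The latter device appears in Agarwal et al. (2020). We know of no other proof of the two theorems.

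**Reward-free reinforcement learning.** Lemma 4.3 is the confidence bound of Jin et al. (2020), reproved for completeness. The bound on the sum of exploration values follows Wang et al. (2020, Lemma 3.1) and uses the elliptical potential argument (Abbasi-Yadkori et al., 2011). Kaufmann et al. (2021) bound the model estimation error of every policy by a truncated recursion of bonuses. Huang et al. (2022) and Cheng et al. (2023) use truncated values in a similar way for low-rank MDPs. Lemma 4.4 adapts this idea. What we add is that the error of a cloned player fits into the recursion that Algorithm 1 already computes.

**Likelihood and least squares.** The square-root likelihood ratio argument is classical (Zhang, 2006), with versions for adaptive data in Agarwal et al. (2020) and Foster et al. (2021). Rohatgi et al. (2025) treat misspecification under a bounded density ratio. The exponential-moment analysis of least squares is as in Russo and Van Roy (2013). The use of halfspace brackets for adaptive but dominated data comes from Haghtalab et al. (2020).

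## B Proofs for Section 3

### B.1 Proof of Lemma 3.3

Let $\pi_\star^1$ and $\pi_\star^2$ be the best responses to $\pi_{\mathrm{out}}^2$ and $\pi_{\mathrm{out}}^1$. The Nash gap is at most the sum of the two nonnegative gains. Since $\pi_E$ is an equilibrium, $J(\pi_\star^1,\pi_E^2)\le J(\pi_E^1,\pi_\star^2)$. Therefore
$$\begin{aligned}\mathrm{NG}(\pi_{\mathrm{out}})&\le J(\pi_\star^1,\pi_{\mathrm{out}}^2)-J(\pi_{\mathrm{out}}^1,\pi_\star^2)\\&\le\big[J(\pi_\star^1,\pi_{\mathrm{out}}^2)-J(\pi_\star^1,\pi_E^2)\big]+\big[J(\pi_E^1,\pi_\star^2)-J(\pi_{\mathrm{out}}^1,\pi_\star^2)\big]\le2\langle\nu_1,D_1^2+D_1^1\rangle .\end{aligned}$$

By the Bellman equation, $\widehat U_h(x)$ is an average, over $a\sim\pi_{\star,h}$ and $b\sim\pi_{\mathrm{out},h}$, of numbers in $[-H,H]$. Drawing $b$ from $\pi_{E,h}$ instead changes this average by at most $2He_h(x)$. The new average minus $U_h(x)$ equals $\sum_a\pi_{\star,h}(a|x)P_h(\widehat U_{h+1}-U_{h+1})(x,a)$. This proves (2). ∎

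### B.2 Proof of Lemma 3.4

Write $\pi=\pi_{E,h}$, $p_{\hat\theta}=\pi_{\mathrm{out},h}$ and $e_\theta(x)=\mathrm{TV}(p_\theta(\cdot|x),\pi(\cdot|x))$, and drop the index $h$ from the data. Define
$$Y_k(\theta)=\frac12\log\frac{p_\theta(b^k|x^k)}{\pi(b^k|x^k)}+\frac12\langle\mu_k,e_\theta^2\rangle,\qquad\Delta=\sum_k\log\frac{\pi(b^k|x^k)}{p_{\hat\theta}(b^k|x^k)},$$
so that
$$\sum_k\langle\mu_k,e_h^2\rangle=2\sum_kY_k(\hat\theta)+\Delta .$$
We bound each term with failure probability $\delta/(16H)$.

*The first term.* Cauchy–Schwarz, applied to $|p_\theta-\pi|=|\sqrt{p_\theta}-\sqrt\pi|\,(\sqrt{p_\theta}+\sqrt\pi)$, gives
$$\sum_b\sqrt{p_\theta(b|x)\pi(b|x)}\le1-\tfrac12e_\theta(x)^2.\tag{3}$$
Since $(1-s)\exp(s)\le1$, it follows that $\mathbb E[\exp Y_k(\theta)\mid\mathcal F_{k-1}]\le1$. Since $\|\nabla_\theta\log p_\theta\|\le2$, the map $\theta\mapsto e_\theta(x)$ is 1-Lipschitz and $Y_k$ is 2-Lipschitz. For any fixed $\eta$, Lemma D.1 now gives
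$$\sum_kY_k(\hat\theta)\le O\big(d\iota+d\log(1+\eta)\big).$$
Under (R1) this is $O(d\iota)$. Under (R2), Lemma D.2 gives $O(d\iota)$ whatever $\eta$ is.

*The second term.* Under (R2), the expert's likelihood is a limit of likelihoods of policies $p_\theta$, so $\Delta\le1$.

Under (R1), let $Z_k=\pi(b^k|x^k)/\bar p(b^k|x^k)$. Then $\Delta\le\sum_k\log Z_k$ and $Z_k^{1/\ell}\le3$. As $\ell\ge1$,
$$Z_k^{1/\ell}-1=Z_k^{1/\ell}\big(1-Z_k^{-1/\ell}\big)\le3\,(1-1/Z_k)_+ .$$
Given $\mathcal F_{k-1}$ and $x^k$, the right side has mean $3\,\mathrm{TV}(\pi,\bar p)(x^k)\le3/K$. Hence $\mathbb E\exp(\Delta/\ell)\le(1+3/K)^K\le\exp(3)$, and Markov's inequality gives $\Delta\le O(\ell\iota)$. ∎

### B.3 Proof of Theorem 3.2

Lemma 3.4 and a union bound give $\mathbb E_{\pi_E}[e_h(x_h)^2]\le L/K$ for both players and all stages, with probability at least $1-\delta/4$. Unrolling (2) gives
$$\langle\nu_1,D_1\rangle\le H\sum_h m_h,\qquad m_h:=\mathbb E_{\pi_\star,\pi_E^n}[e_h(x_h)].$$
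For $h\ge2$, write $P_{h-1}e_h=\varphi^\top u$ as in (1). By Jensen's inequality,
$$\|u\|^2_{\Lambda_{E,h-1}}=\mathbb E_{\pi_E}\big[(P_{h-1}e_h)^2\big]+\|u\|^2/K\le(L+B^2)/K .$$
Therefore
$$m_h=\mathbb E_{\pi_\star,\pi_E^n}[\varphi(x_{h-1},a_{h-1})]^\top u\le\mathcal C_{\varphi,\max}\sqrt{(L+B^2)/K}.$$
For $h=1$, apply (1) at stage 1 to the constant function $m_1$. Then $\varphi^\top u\equiv m_1$ and $\|u\|^2_{\Lambda_{E,1}}\le m_1^2+B^2/K\le(L+B^2)/K$, so the same bound holds. Lemma 3.3 concludes the proof. ∎

## C Proofs for Section 4

For a fixed stage $h$, let $\mathcal F^h_{t-1}$ be generated by the first $t-1$ episodes and the pair $(x_h^t,a_h^t)$, and let $\mathcal F_K^h$ contain all episodes. The expert action $b_h^t$ is not included in $\mathcal F^h_{t-1}$. Hence, given $\mathcal F_{t-1}^h$, the state $x_{h+1}^t$ has law $P_h(\cdot|x_h^t,a_h^t)$.

### C.1 Proof of Lemma 4.2

For $c$ large, $H\sqrt{L+B^2}\le\beta/2$. At stage 1, Lemma 3.4 with $\mu_k=\nu_1$ gives $\langle\nu_1,e_1\rangle\le\sqrt{L/K}$, which proves the first claim.

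For $h<H$, apply Lemma 3.4 at stage $h+1$ with the filtration $\mathcal F^h$, and write $P_he_{h+1}=\varphi^\top u$ as in (1). By Jensen's inequality, for every $k$,
$$\|u\|_{\Lambda_h^k}^2=\|u\|^2+\sum_{t<k}\big(P_he_{h+1}(x_h^t,a_h^t)\big)^2\le B^2+\sum_{t\le K}P_h(e_{h+1}^2)(x_h^t,a_h^t)\le B^2+L .$$
Cauchy–Schwarz gives $H\varphi^\top u\le\Gamma_h^k/2$. The case $h=H$ is trivial. ∎

### C.2 Proof of Lemma 4.3

The assumption $\beta_0\le\beta\le K$ gives $dH\le K$ and $BH\le K$. For $z=(w,G,v)\in\mathbb R^d\times\mathbb R^{d\times d}\times\mathbb R^d$, let $f_{w,G}(x)$ be $\max_a\{w^\top\varphi(x,a)+\|G\varphi(x,a)\|\}$ clipped to $[0,H]$. Matrices carry the Frobenius norm. For a stage $h$, put
$$\xi_t=f_{w,G}(x_{h+1}^t)-P_hf_{w,G}(x_h^t,a_h^t),\qquad y_t=v^\top\varphi_h^t,\qquad Y_t(z)=\frac2{H^2}\,(2\xi_ty_t-y_t^2).$$
Given $\mathcal F_{t-1}^h$, the number $y_t$ is fixed, and $\xi_t$ is centered and lies in an interval of length $H$. Hoeffding's lemma gives $\mathbb E[\exp Y_t(z)\mid\mathcal F^h_{t-1}]\le1$.

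Both $\xi_t$ and $y_t$ are $O(1)$-Lipschitz in $z$, so $Y_t$ is $O(K^2)$-Lipschitz on the ball $\|z\|\le4K^2$. By Lemma D.1 and a union bound over $h$, with probability at least $1-\delta/8$,
$$\sum_{t<k}(2\xi_ty_t-y_t^2)\le O(H^2d^2\iota)\quad\text{for all }h,\ k\text{ and }\|z\|\le4K^2.\tag{4}$$

On this event, fix $k$ and argue backwards in $h$. Suppose that $V_{h+1}^k=f_{w,G}$ with $\|w\|,\|G\|\le K^2$, as is the case for $V_{H+1}^k=f_{0,0}$. Write $P_hV_{h+1}^k=\varphi^\top u$ with $\|u\|\le BH$, and take $v=w_h^k-u$. Since $\|w_h^k\|\le KH\le K^2$, we have $\|z\|\le4K^2$.

The definition of $w_h^k$ gives $\Lambda_h^kv=\sum_{t<k}\xi_t\varphi_h^t-u$. By (4),
$$\begin{aligned}\|v\|_{\Lambda_h^k}^2=2v^\top\Lambda_h^kv-\|v\|_{\Lambda_h^k}^2&=\sum_{t<k}(2\xi_ty_t-y_t^2)-2v^\top u-\|v\|^2\\&\le O(H^2d^2\iota)+\|u\|^2\le\beta^2/4 .\end{aligned}$$
Cauchy–Schwarz gives $|\varphi^\top v|\le\Gamma_h^k/2$, which is the claimed bound.

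In particular, $\varphi^\top w_h^k+\Gamma_h^k\ge P_hV_{h+1}^k\ge0$. So $V_h^k=f_{w',G'}$ with $w'=w_h^k$ and $G'=\beta(\Lambda_h^k)^{-1/2}$. Since $\|G'\|\le\beta\sqrt d\le K^2$, the induction continues. ∎

### C.3 Proof of Theorem 4.1

Work on the events of Lemmas 4.2 and 4.3. The action $a_h^k$ is greedy, so Lemma 4.3 gives
$$V_h^k(x_h^k)\le P_hV_{h+1}^k(x_h^k,a_h^k)+\tfrac32\Gamma_h^k(x_h^k,a_h^k).$$
Let $\zeta_1^k=\langle\nu_1,V_1^k\rangle-V_1^k(x_1^k)$, and for $h\ge2$ let $\zeta_h^k=P_{h-1}V_h^k(x_{h-1}^k,a_{h-1}^k)-V_h^k(x_h^k)$. Telescoping yields
$$\sum_k\langle\nu_1,V_1^k\rangle\le\sum_{k,h}\zeta_h^k+\frac32\sum_{k,h}\Gamma_h^k(x_h^k,a_h^k).$$

For the first sum, clip $V_h^k$ to $[0,H]$ in the definition of $\zeta_h^k$, which changes nothing on our event. The $\zeta_h^k$ are then martingale differences bounded by $H$. By Azuma–Hoeffding, with probability at least $1-\delta/8$, their sum is at most $H\sqrt{2KH\log(8/\delta)}\le\frac\beta4\sqrt{KH}$.

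For the second sum, fix $h$ and let $s_k=\|\varphi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le1$. Since $\det\Lambda_h^{k+1}=(1+s_k)\det\Lambda_h^k$,
$$\sum_ks_k\le2\sum_k\log(1+s_k)=2\log\det\Lambda_h^{K+1}\le2d\ell .$$
By Cauchy–Schwarz, $\sum_k\Gamma_h^k(x_h^k,a_h^k)\le\beta\sqrt{2dK\ell}$.

Now average Lemma 4.4 at stage 1 over $k$:
$$\langle\nu_1,D_1\rangle\le\frac{\beta}{2\sqrt K}+\frac\beta4\sqrt{\frac HK}+\frac32\beta H\sqrt{\frac{2d\ell}K}\le3\beta H\sqrt{\frac{d\ell}K}.$$
This holds for both players with probability at least $1-3\delta/4$. Lemma 3.3 gives the theorem. ∎

## D Technical lemmas

**Lemma D.1.** For $k\le K$ and $z$ in the ball of radius $R$ in $\mathbb R^m$, let $Y_k(z)$ be $\mathcal F_k$-measurable and $\lambda$-Lipschitz in $z$, with $\mathbb E[\exp Y_k(z)\mid\mathcal F_{k-1}]\le1$. With probability at least $1-\delta'$, for all $k$ and $z$,
$$\sum_{t\le k}Y_t(z)\le1+m\log(1+2R\lambda K)+\log(K/\delta').$$

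*Proof.* For fixed $k$ and $z$, we have $\mathbb E\exp\sum_{t\le k}Y_t(z)\le1$. Apply Markov's inequality, with a union bound over $k$ and over a $1/(\lambda K)$-net of the ball with at most $(1+2R\lambda K)^m$ points. Moving $z$ to the nearest net point changes the sum by at most 1. ∎

The last lemma is needed only to make case (R2) independent of $\eta$. It uses the following published result.

**Fact (Braverman et al., 2021; in this form, Haghtalab et al., 2020, Theorem 3.4).** For every probability measure $\rho$ on $\mathbb R^m$ and every $\epsilon\in(0,1/2]$, there are at most $(m/\epsilon)^{O(m)}$ pairs of sets $S^-\subseteq S^+$ with $\rho(S^+\setminus S^-)\le\epsilon$, such that every halfspace lies between the two sets of some pair.

**Lemma D.2.** Let $Y_k(\theta)$ be as in Appendix B.2. With probability at least $1-\delta/(16H)$, we have $\sum_kY_k(\theta)\le O(d\iota)$ for all $\theta\in\mathbb R^d$.

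*Proof.* There is a fixed distribution $\mu$ with $\mu_k\le dB\mu$ for all $k$. This is clear if the $\mu_k$ are fixed. Otherwise take $\mu(x)\propto\|M_{h-1}(x)\|_1$. The normalizing constant is at most $dB$, by Assumption 2.1 applied to the sign of each coordinate of $M_{h-1}$.

Let $A=A_{\max}$ and $N=\lceil2dBA^3K^2\rceil$. A *test* at $x$ is a triple $(b,b',j)$ with $j\in\{1,\dots,N^2\}$. It asks whether $p_\theta(b'|x)/p_\theta(b|x)\ge j/N$. Equivalently, it asks whether the point $(\psi(x,b')-\psi(x,b),\ \log(j/N))$ lies in the halfspace $\{(y,s):\theta^\top y\ge s\}$.

Apply the Fact with $\epsilon=N^{-3}$ to the law of this point, for $x\sim\mu$ and a uniform test. Grouping the parameters by their pair splits $\mathbb R^d$ into $\exp(O(d\iota))$ cells. Fix a cell $T$. The states at which two members of $T$ disagree on some test have $\mu$-mass at most $A^2N^2\epsilon=A^2/N$.

At any other state, $|p_\theta(b|x)-p_{\theta'}(b|x)|\le A/N$ for all $b$ and all $\theta,\theta'\in T$. Indeed, if some ratio with denominator $b$ is at least $N$, then both probabilities are at most $1/N$. If not, corresponding ratios differ by at most $1/N$. Their sums $1/p_\theta(b|x)$ and $1/p_{\theta'}(b|x)$, both at least 1, then differ by at most $A/N$.

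Let $q=\sup_{\theta\in T}p_\theta$, pointwise. For every $\theta\in T$, we have shown that
$$\sum_x\mu_k(x)\sum_b(q-p_\theta)(b|x)\le dB\cdot2A^3/N\le K^{-2}.$$
Using $\sqrt q\le\sqrt{p_\theta}+\sqrt{q-p_\theta}$, inequality (3) and Cauchy–Schwarz, we get
$$\sum_x\mu_k(x)\sum_b\sqrt{q(b|x)\pi(b|x)}\le1-\tfrac12\langle\mu_k,e_\theta^2\rangle+\tfrac1K .$$
Therefore
$$\bar Y_k=\frac12\log\frac{q(b^k|x^k)}{\pi(b^k|x^k)}+\frac12\sup_{\theta\in T}\langle\mu_k,e_\theta^2\rangle-\frac1K$$
satisfies $\mathbb E[\exp\bar Y_k\mid\mathcal F_{k-1}]\le1$. Moreover, $\sum_kY_k(\theta)\le1+\sum_k\bar Y_k$ for all $\theta\in T$. Markov's inequality and a union bound over the cells finish the proof. ∎
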